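\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\Act}{\mathbb{A}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Pure Markov controls for risk-aware controlled martingale problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
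We study when randomization can be removed from a risk-aware control problem in continuous time. The dynamics are a controlled martingale problem on Polish spaces with Borel coefficients, subject to countable generation, integrability and one-sided Lyapunov conditions. No convexity, continuity or nondegeneracy is assumed. Given an ordinary (non-relaxed) control, possibly randomized and history dependent, we reproduce any finitely many of its expectations exactly by a deterministic feedback in time, state and running cost, together with a weak solution of the closed loop. An optimum over ordinary controls, if attained, is therefore attained by such a feedback whenever the risk function has finite rank, meaning that at each law the risk cannot increase once finitely many expectations are fixed. Value-at-risk, conditional value-at-risk and mean-semideviation are examples. For Wasserstein continuous risk functions the optimal values agree. Attainment does need a restriction: for a left-continuous distortion it holds in all models if and only if the distortion is piecewise concave, and it fails for some coherent risk function.
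\end{abstract}

\section{Introduction}

Let $x$ be a process in a Polish space $\XX$, steered by actions from a Polish space $\Act$ over the horizon $\TT=[0,\infty)$ or $\TT=[0,T]$. We study the problem
\begin{equation}\label{eq:intro}
\inf_a\rho(Z),\qquad Z=\int_0^\infty e^{-\alpha t}c(x_t,a_t,t)\,\D t\quad\text{or}\quad Z=\int_0^Tc(x_t,a_t,t)\,\D t+v(x_T),
\end{equation}
where $\rho$ is a law invariant risk function and $x$ solves a controlled martingale problem. We ask what an optimal controller has to remember, and whether it has to randomize.

Isoh\"at\"al\"a and Haskell \cite[Theorem 3.3]{IH} answered the first question for the relaxed version of Problem~\eqref{eq:intro}. Under continuity and growth conditions, that version is equivalent to an optimization over the forward equation of the state $x_t$ and the running cost $y_t$, and an optimal control can be written as a kernel $\kappa(\D a\mid t,x_t,y_t)$. This kernel is a conditional law of the action. It can be a proper mixture even when the control it was built from takes a single action at each time. It then solves the relaxed problem but is not a control for Problem~\eqref{eq:intro}.

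The usual ways of removing the mixture meet obstacles here. Replacing it by an average action needs a convexity condition, which typically fails for finite action sets. Passing to an extreme point needs an objective that is quasi-concave in the law, which the mean-semideviation is not \cite{DKW}, and it may violate constraints. Arguments based on nondegenerate noise do not apply to $(x,y)$, since $y$ has finite variation.

We prove that the mixture can nevertheless be removed without loss, as long as we start from an ordinary control and only finitely many expectations have to be preserved. The idea is to bias the choice of action up or down, according to a rapidly changing sequence of signs. This makes the action more predictable from $(t,x_t,y_t)$. Carath\'eodory's theorem restores the expectations by mixing a bounded number of sign sequences, and so a definite part of the gain survives. Repeating the step drives the conditional variance of the action to zero.

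\subsection{Related literature}

\paragraph*{Risk-aware control}
Adding the running cost to the state was used in discrete time in \cite{BR,HJ}, and for martingale problems in \cite{IH}. Miller and Yang \cite{MY} reduce the conditional value-at-risk, and other infima of expectations, to risk-neutral problems. Berry, Bonalli and Pfeiffer \cite{BBP} construct Lipschitz feedbacks in $(x,y)$ for law invariant coherent risk functions. Their feedbacks are nearly optimal, and their state is a diffusion with nondegenerate, uncontrolled noise. Ours are only Borel, but they are exact for risk functions of finite rank and need no such structure. Delage, Kuhn and Wiesemann \cite{DKW} study the value of randomization in static problems.

\paragraph*{Feedback controls and purification}
Relaxed feedbacks for martingale problems go back to \cite{BB,KS}. Non-relaxed optimal controls are obtained under convexity conditions in \cite{ENJ,HL,KS} and, for constrained martingale problems, by Dufour and Stockbridge \cite{DS}. Constrained nondegenerate diffusions are treated in \cite{BG}.

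Exact elimination of randomization for finitely many criteria is due to Dvoretzky, Wald and Wolfowitz \cite{DWW} in one period, and to Feinberg and Piunovskiy \cite{FP} in discrete time. These are the closest predecessors of our main theorem. They assume atomless distributions; with atoms some randomization remains, see e.g.\ \cite{NC}. In continuous time we need no such assumption.

Our proofs borrow two ideas. Splicing paths on a time grid is taken from Brunick and Shreve \cite{BS}. Lowering a concave defect by fast oscillations is familiar from the Baire category method for differential inclusions \cite{Ce}.

\subsection{Contributions}

Under Assumption~\ref{as:main}, and for solutions with the integrability required in Definition~\ref{def:sol}, we prove the following. (\emph{i}) Finitely many expectations of an ordinary control are matched exactly by a deterministic feedback. The whole cost law is matched if it generates a finite-dimensional face of the set of attainable laws. (\emph{ii}) The feedback conclusion of \cite[Theorem 3.3]{IH} thus holds for Problem~\eqref{eq:intro} itself, with no relaxation, for risk functions of finite rank. Pointwise constraints and finitely many expectation constraints are allowed. (\emph{iii}) Among left-continuous distortions, we determine exactly those for which this conclusion holds in all models.

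Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states the results and proves the positive ones, and Section~\ref{sec:ex} gives the counterexamples. Two auxiliary proofs are in the Appendix.

\section{Model}\label{sec:model}

\paragraph*{Basic definitions}
We write $\Pp(U)$ for the Borel probability measures on a Polish space $U$, $C_b(U)$ for its bounded continuous functions, and $\mu(h)$ for $\int h\,\D\mu$. The bp-closure of a set of bounded functions is the smallest set containing it that is closed under bounded pointwise limits of sequences.

\subsection{Martingale formulation of the control problem}

The data are an initial law $\nu\in\Pp(\XX)$, a domain $\Dd\subset C_b(\XX)$, and a Borel function $Gf$ on $\XX\times\Act\times\TT$ for each $f\in\Dd$. The costs $c$ and $v$ are finite, non-negative Borel functions. The discount rate is $\alpha\ge0$, with $\alpha=0$ for a finite horizon.

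\begin{assumption}\label{as:main}
There are a finite Borel function $\psi\ge1$ on $\XX\times\Act\times\TT$ and a countable set $\Dd_0\subset\Dd$ with the following properties.

(i) $\Dd_0$ separates points and is closed under sums and products, and $Gf/\psi$ is bounded for each $f\in\Dd$.

(ii) Each pair $(f,Gf/\psi)$, $f\in\Dd$, lies in the bp-closure of the linear span of such pairs with $f\in\Dd_0$.

(iii) There are $0\le V_1\le V_2\le\cdots$ in $\Dd_0$ with $GV_n\le\psi$, such that $V=\sup_nV_n$ has compact sublevel sets and is finite $\nu$-almost everywhere.
\end{assumption}

The regular problems of \cite[Definition 2.6]{IH} satisfy this assumption. In the notation used there, take $V=\psi_\XX$ and let $\psi$ be a multiple of $1+\psi_\XX+\psi_\Act$. Our $V$ may be discontinuous and infinite, so $\XX$ need not be locally compact.

\begin{example}
Consider a diffusion on $\RR^d$ with Borel drift $b(x,a,t)$ and Borel, possibly degenerate, covariance $\Sigma(x,a,t)$. Let $\Dd=C_c^\infty(\RR^d)+\RR$. Assumption~\ref{as:main} holds with $\psi$ a multiple of $1+|b|/(1+|x|)+|\Sigma|/(1+|x|^2)$, and with $V_n$ smooth concave truncations of $\log(1+|x|^2)$.
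\end{example}

\begin{defn}\label{def:sol}
A \emph{solution} consists of a filtered probability space, an adapted c\`adl\`ag process $x$ with $x_0\sim\nu$, and a progressive $\Pp(\Act)$-valued process $\pi$. For all $t\in\TT$ we require
\[
\EE\int_0^t\!\!\int\psi(x_s,a,s)\,\pi_s(\D a)\D s<\infty,\qquad
y_t:=\int_0^t\!\!\int e^{-\alpha s}c(x_s,a,s)\,\pi_s(\D a)\D s<\infty\quad\text{a.s.},
\]
and for all $f\in\Dd$ the process
\[
m^f_t=f(x_t)-f(x_0)-\int_0^t\!\!\int Gf(x_s,a,s)\,\pi_s(\D a)\D s
\]
must be a martingale. The solution is \emph{ordinary} if each $\pi_t$ is a Dirac measure. It is \emph{Markov} if $\pi_t=\kappa(\cdot\mid t,x_t,y_t)$ for a Borel kernel $\kappa$. It is \emph{pure Markov} if $\pi_t=\delta_{\varphi(t,x_t,y_t)}$ for a Borel function $\varphi$.
\end{defn}

The filtration is arbitrary, so an ordinary control may use the whole past as well as outside randomness. As in \cite{IH}, the word Markov describes the form of the control, and the closed loop is not required to have a unique solution. For the admissible solutions of \cite{IH}, the integrability of $\psi$ is the content of Proposition 3.9 there.

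\subsection{Risk-aware objectives}

The total cost is $Z=y_T+v(x_T)$ for a finite horizon, and $Z=y_\infty\in[0,\infty]$ otherwise. Its law is the \emph{cost law} of the solution. A \emph{criterion} is an expectation
\[
J=\EE\Bigl[\int_\TT\int h(t,x_t,y_t,a)\,\pi_t(\D a)\D t+g(Z)\Bigr]
\]
with $h$ and $g$ real and Borel. It is \emph{defined} for a solution if the same expression with $|h|$ and $|g|$ is finite. A solution \emph{respects} a Borel set $B$ if, almost surely, $\pi_t\{a:(t,x_t,y_t,a)\in B\}=1$ for almost every $t$.

Fix such a set $B$, finitely many criteria $J_1,\dots,J_l$, and a set $K\subset\RR^l$. A solution is \emph{admissible} if it respects $B$ and $(J_1,\dots,J_l)$ is defined and belongs to $K$. We regard a law invariant risk function as a map $\rho:\Pp([0,\infty])\to\RR\cup\{\infty\}$. Problems $\mathrm P_{\mathrm{rel}}$, $\mathrm P_{\mathrm{ord}}$ and $\mathrm P_{\mathrm{pure}}$ minimize the risk of the cost law over all admissible solutions, the ordinary ones, and the pure Markov ones, respectively. For an infinite horizon, \cite{IH} uses the upper limit of the risk of $y_t$. This equals the risk of $y_\infty$ when $\rho$ is continuous along increasing sequences of costs.

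\begin{defn}\label{def:rank}
The risk function $\rho$ has \emph{finite rank} if for every law $\lambda$ there are finitely many $\lambda$-integrable Borel functions $g_1,\dots,g_k$ such that $\rho(\lambda')\le\rho(\lambda)$ whenever these functions are $\lambda'$-integrable and $\lambda'(g_j)=\lambda(g_j)$ for all $j$.
\end{defn}

\begin{example}
The functions $g_j$ and their number may depend on $\lambda$. We set $\rho=\infty$ where a defining integral diverges. Any function of finitely many expectations has finite rank, for instance the entropic and mean-variance risk functions. For the conditional value-at-risk
\[
C_p(\lambda)=\min_q\Bigl\{q+\frac1{1-p}\int(z-q)_+\,\lambda(\D z)\Bigr\},\qquad0\le p<1,
\]
see \cite{RU}, use $(z-q)_+$ with $q$ a minimizer. For the mean-semideviation of order $r$, use $z$ and $(z-m)_+^r$, where $m$ is the mean of $\lambda$. In these cases we give the functions the value $0$ at $\infty$ and add $\one_{\{\infty\}}$ to the list. A nondecreasing function of finitely many risk functions of finite rank again has finite rank.
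\end{example}

A \emph{distortion} is a nondecreasing, left-continuous $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. It defines
\[
\rho_w(\lambda)=\int_0^\infty w\bigl(\lambda((z,\infty])\bigr)\,\D z.
\]
We call $w$ \emph{piecewise concave} if there are $0=p_0<\dots<p_m=1$ such that $w$ is concave on each $(p_{j-1},p_j)$. Spectral risk functions, value-at-risk and range value-at-risk are of this kind. An inverse-S-shaped distortion with a strictly convex part is not.

\begin{prop}\label{prop:dist}
If the distortion $w$ is piecewise concave, then $\rho_w$ has finite rank.
\end{prop}

The proof is in Appendix~\ref{app:2}.

\section{Pure Markov formulation}\label{sec:main}

\paragraph*{Matching criteria}
The cost laws of ordinary solutions form a convex set $\mathcal L$. The \emph{face generated by} $\lambda\in\mathcal L$ consists of the $\lambda'\in\mathcal L$ such that $\lambda=\theta\lambda'+(1-\theta)\lambda''$ for some $\lambda''\in\mathcal L$ and $\theta\in(0,1)$.

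\begin{thm}\label{thm:match}
Suppose Assumption~\ref{as:main} holds, and consider a solution that respects a Borel set $B$.

(i) There is a Markov solution that respects $B$, has the same cost law, and gives the same value to every criterion that is defined for the given solution.

(ii) Suppose the solution is ordinary, and fix finitely many criteria that are defined for it. There is a pure Markov solution that respects $B$ and for which these criteria are defined and have the same values.

(iii) If, in (ii), the cost law generates a finite-dimensional face of $\mathcal L$, then the pure Markov solution can also be given the same cost law.
\end{thm}

Part (\emph{i}) is the feedback statement of \cite{IH} under weaker hypotheses, and its proof follows \cite{BS}. The new content is in parts (\emph{ii}) and (\emph{iii}).

\paragraph*{Main results}

\begin{thm}\label{thm:main}
Suppose Assumption~\ref{as:main} holds.

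(i) For every $\rho$, restricting $\mathrm P_{\mathrm{rel}}$ to Markov solutions changes neither its value nor whether the value is attained.

(ii) If $\rho$ has finite rank, then for each admissible ordinary solution there is an admissible pure Markov solution with no greater risk. Hence $\mathrm P_{\mathrm{ord}}$ and $\mathrm P_{\mathrm{pure}}$ have the same value, and if $\mathrm P_{\mathrm{ord}}$ has an optimal solution, it has a pure Markov one.

(iii) The values of $\mathrm P_{\mathrm{ord}}$ and $\mathrm P_{\mathrm{pure}}$ also agree in each of the following cases. (a) For some $p\in[1,\infty)$, $\rho$ is upper semicontinuous in the $p$-Wasserstein metric on the laws with finite $p$th moment, and is infinite on all other laws. (b) Each admissible ordinary solution has bounded cost, and on bounded costs $\rho$ is monotone for the stochastic order and increases by $r$ when a constant $r$ is added to the cost.
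\end{thm}

The second main result shows that attainment cannot be had for all risk functions. Say that $\rho$ \emph{admits pure optima} if, in every model satisfying Assumption~\ref{as:main} in which $\mathrm P_{\mathrm{ord}}$ has an optimal solution, it has a pure Markov one.

\begin{thm}\label{thm:sharp}
(i) For a distortion $w$, the risk function $\rho_w$ admits pure optima if and only if $w$ is piecewise concave.

(ii) There is a law invariant coherent risk function that does not admit pure optima.

In both parts, the failure occurs in an unconstrained model with compact state space, two actions, a bounded generator and continuous data.
\end{thm}

\paragraph*{Proofs of main results}
We first make three changes to the model.

A finite horizon is extended by putting $G=0$, $c=0$ and $\psi=1$ for $t>T$, and adding all points with $t>T$ to $B$. A solution is extended by freezing the state and using a fixed action. Conversely, in any solution of the extended problem, $f(x_t)$ and $f(x_t)^2$ are martingales on $[T,\infty)$ for $f\in\Dd_0$, so $x$ is constant there. Thus $g(Z)=\int_T^{T+1}g(y_t+v(x_t))\,\D t$, and every original criterion is a criterion of the extended problem.

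Since no continuity in the action is assumed, we may identify $\Act$ with a Borel subset of $[0,1]$. We put $G=0$, $c=0$ and $\psi=1$ for $a\in[0,1]\setminus\Act$.

Finally, we replace $y$ by $u=1-e^{-y}$ and write
\[
z=(t,x,u)\in E=[0,\infty)\times\XX\times[0,1],\qquad\ell(z,a)=(1-u)e^{-\alpha t}c(x,a,t).
\]
The set $B$ becomes a subset of $\{u<1,\ a\in\Act\}$.

Let $\Omega$ be the Polish space of triples $\omega=(x,u,\pi)$. Here $x$ is a c\`adl\`ag path in $\XX$, with the Skorokhod topology, and $u$ is a continuous path in $[0,1]$, with locally uniform convergence. The component $\pi(\D t,\D a)=\D t\,\pi_t(\D a)$ is a measure on $[0,\infty)\times[0,1]$ with Lebesgue first marginal; weak convergence of $e^{-t}\pi$ makes these measures a compact set. We use the canonical filtration $(\Ff_t)$ and a progressive version of $\pi_t$, and put $z_t=(t,x_t,u_t)$.

Let $\Rr$ be the convex set of $P\in\Pp(\Omega)$ under which $x_0\sim\nu$, $\psi$ is integrable as in Definition~\ref{def:sol}, $m^f$ is a martingale for $f\in\Dd_0$, and
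\begin{equation}\label{eq:u}
u_t=\int_0^t\!\!\int\ell(z_s,a)\,\pi_s(\D a)\D s.
\end{equation}
We call $P$ ordinary if $\pi_t$ is a Dirac measure for almost every $(t,\omega)$. Let $S$ be the disjoint union of $E\times[0,1]$ and $[0,1]$. The \emph{occupation measure} of $P\in\Rr$ is given by
\[
\mu^P(h)=\EE^P\bigl[Y^h_\infty+h(u_\infty)\bigr],\qquad Y^h_r=\int_0^re^{-t}\int h(z_t,a)\,\pi_t(\D a)\D t.
\]
It gives mass one to each part of $S$. Functions on $E\times[0,1]$ are extended to $S$ by zero. Let $S_B$ be the union of $B$ and the second part of $S$.

The law of a solution that respects $B$ lies in $\Rr$, and its occupation measure is carried by $S_B$. Conversely, suppose $P\in\Rr$ and $\mu^P$ is carried by $S_B$. As $u$ is nondecreasing, $u_t<1$ for all $t$, and by the chain rule $y=-\log(1-u)$ is the running cost. The martingale property extends to $\Dd$ by Assumption~\ref{as:main}(\emph{ii}) and dominated convergence. After a change of $\pi_t$ on a null set, $P$ is therefore a solution that respects $B$. Every criterion has the form $\mu^P(h)$, and is defined exactly when $h$ is $\mu^P$-integrable.

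The first lemma supplies compactness, although the coefficients are only Borel. It is proved in Appendix~\ref{app:3}.

\begin{lem}\label{lem:compact}
Let $P\in\Rr$ have $\mu^P$ carried by $S_B$, and let $\Hh$ be a countable set of $\mu^P$-integrable functions. There is a Borel $\Psi:S\to[1,\infty]$ with $\mu^P(\Psi)<\infty$ and the following property. Every sequence $P_m\in\Rr$ with $\sup_m\mu^{P_m}(\Psi)<\infty$ has a subsequence converging weakly to some $P_\infty\in\Rr$, with $\mu^{P_\infty}$ carried by $S_B$. Each $h\in\Hh\cup C_b(S)$ is integrable for all these measures, and along the subsequence
\[
\mu^{P_m}(h)\to\mu^{P_\infty}(h),\qquad\EE^{P_m}|Y^h_r|\to\EE^{P_\infty}|Y^h_r|\quad(r\ge0).
\]
\end{lem}

Call a Borel function $\Delta:E\times[0,1]\to[-1,1]$ \emph{centered} for $P$ if its conditional mean given $z$ under $\mu^P$ is zero. We write $\Delta_t=\int\Delta(z_t,a)\,\pi_t(\D a)$.

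\begin{lem}\label{lem:grid}
Fix $P\in\Rr$, finitely many centered functions, and $\epsilon>0$. There are adjacent intervals $I_i=[t_i,t_i+\delta)$, $i=1,\dots,n$, with $t_1>0$ and $\delta<\epsilon$, such that each of these functions satisfies
\begin{equation}\label{eq:grid}
\EE^P[\Delta_{t_i}\mid z_{t_i}]=0,\qquad
\sum_i\EE^P\!\int_{I_i}e^{-t}|\Delta_t-\Delta_{t_i}|\,\D t\le\epsilon,\qquad
\sum_i\int_{I_i}e^{-t}\,\D t\ge1-\epsilon.
\end{equation}
\end{lem}

\begin{proof}
Test $\Delta$ against products of a time interval and a set from a countable generating algebra of $\XX\times[0,1]$. This shows that $\EE^P[\Delta_t\mid z_t]=0$ for almost every $t$. Put $t_i=s+(i-1)\delta$. The first condition then holds for almost every $s\in(0,\delta)$. The sum in the second condition, extended over all $i\ge1$ and averaged over $s$, equals
\[
\EE^P\int_0^\infty\frac1\delta\int_r^{r+\delta}e^{-t}|\Delta_t-\Delta_r|\,\D t\,\D r.
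\]
This tends to zero with $\delta$, by Lebesgue's differentiation theorem and dominated convergence. For small $\delta$, a set of $s$ of positive measure thus satisfies the second condition for all the given functions. The third condition holds for large $n$.
\end{proof}

Given $P$, a centered $\Delta$ and such a grid, we now splice copies of the process. Put $t_0=0$ and $t_{n+1}=\infty$. Draw $\omega^0$ from $P$. For $i=1,\dots,n$, given the earlier draws, draw $\omega^i$ from the conditional law of $P$ given $z_{t_i}=z_{t_i}(\omega^{i-1})$. Denote the resulting expectation by $\mathbf E$. Each $\omega^i$ has law $P$, and by Eq.~\eqref{eq:grid},
\begin{equation}\label{eq:md}
\mathbf E\bigl[\Delta_{t_i}(\omega^i)\bigm|\omega^0,\dots,\omega^{i-1}\bigr]=0.
\end{equation}
For $b\in[-1,1]^n$, the product
\[
L^b=\prod_{i=1}^n\bigl(1+b_i\Delta_{t_i}(\omega^i)\bigr)
\]
is therefore a bounded probability density. Let $P^b$ be the law, under this density, of the path that follows $\omega^i$ on $[t_i,t_{i+1})$ for $i=0,\dots,n$.

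\begin{lem}\label{lem:splice}
Each $P^b$ lies in $\Rr$, and is ordinary if $P$ is. Moreover, $\mu^{P^0}=\mu^P$, and the average of $\mu^{P^b}$ over $b\in\{-1,1\}^n$ is also $\mu^P$.
\end{lem}

\begin{proof}
The pieces agree at the grid times, so the spliced path lies in $\Omega$ and satisfies Eq.~\eqref{eq:u}. Its control is ordinary if those of the pieces are. By Eq.~\eqref{eq:md} the initial law is unchanged, and $\psi$ stays integrable because $L^b\le2^n$.

For $s\in[t_i,t_{i+1})$, let $\mathcal G_s$ be generated by $\omega^0,\dots,\omega^{i-1}$ and by $\omega^i$ up to time $s$. The spliced path is adapted to this filtration. For $s<t\le t_{i+1}$, its increment of $m^f$ is $N=(m^f_t-m^f_s)(\omega^i)$. Given $z_{t_i}(\omega^i)$, the path $\omega^i$ is independent of the earlier draws, so $\mathbf E[N\mid\mathcal G_s]=0$. The factors of $L^b$ with index at most $i$ are $\mathcal G_s$-measurable, and the others integrate out by Eq.~\eqref{eq:md}. Hence $\mathbf E[L^b\Phi N]=0$ for every bounded $\mathcal G_s$-measurable $\Phi$. The tower property now shows that $m^f$ is a $P^b$-martingale.

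We have $\mu^{P^0}=\mu^P$ because each $\omega^i$ has law $P$. The last claim holds because $L^b$ averages to one.
\end{proof}

We measure the distance from a pure Markov control by the conditional variance
\[
\sigma(P)=\inf\bigl\{\mu^P\bigl((a-\varphi(z))^2\bigr):\varphi\text{ bounded and Borel on }E\bigr\}.
\]
The infimum is attained by the conditional mean of $a$ given $z$. For ordinary $P,Q\in\Rr$, call $Q$ a \emph{component} of $P$ if $\mu^P=\theta\mu^Q+(1-\theta)\mu^{Q'}$ for some ordinary $Q'\in\Rr$ and $\theta\in(0,1)$. The components of $P$ form a convex set that contains $P$ and the components of each of its members. Integrable functions and null sets of $\mu^P$ remain so for every component.

The next lemma is the main step. Its gain depends on the number of functions to be preserved, but not on the functions themselves.

\begin{lem}\label{lem:gain}
Let $P\in\Rr$ be ordinary, and let $h_1,\dots,h_k$ be $\mu^P$-integrable. There is a component $P'$ of $P$ with $\mu^{P'}(h_j)=\mu^P(h_j)$ for all $j$ and
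\[
\sigma(P')\le\sigma(P)-\frac{\sigma(P)^2}{64(k+3)^2}.
\]
\end{lem}

\begin{proof}
Assume $\sigma=\sigma(P)>0$, and put $\gamma=\sigma/(8(k+3))$ and $\eta=\gamma/3$. Let $\varphi:E\to[0,1]$ be the conditional mean of $a$ under $\mu^P$. Then $\Delta=a-\varphi(z)$ is centered. Since $P$ is ordinary,
\begin{equation}\label{eq:var}
\sigma=\mu^P(\Delta^2)=\EE^P\int_0^\infty e^{-t}\Delta_t^2\,\D t.
\end{equation}
For a component $Q$, let $F(Q)=(\mu^Q(h_1),\dots,\mu^Q(h_k),\mu^Q(\Delta^2))\in\RR^{k+1}$.

\emph{Step 1: small errors can be corrected.} The range of $F$ is convex. By the definition of a component, every segment in it that ends at $F(P)$ can be prolonged. So $F(P)$ is a relative interior point \cite[Theorem 6.4]{Ro}. Hence there is $\eta'>0$ such that, for each component $Q$ with $|F(Q)-F(P)|<\eta'$, some component $Q'$ satisfies
\begin{equation}\label{eq:correct}
(1-\eta)F(Q)+\eta F(Q')=F(P).
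\end{equation}

\emph{Step 2: random signs.} Take a grid from Lemma~\ref{lem:grid}, with $\epsilon\le\sigma/4$ to be fixed below. By Lemma~\ref{lem:splice}, each $P^b$ with $b\in\{-1,1\}^n$ is a component of $P$. Put
\[
d_i(Q)=\mu^Q\bigl(\one_{I_i}(t)\Delta\bigr),\qquad\langle b,Q\rangle=\sum_ib_id_i(Q).
\]
As $|d_i(Q)|\le\int_{I_i}e^{-t}\D t$, we have
\begin{equation}\label{eq:small}
|\langle b,Q\rangle|\le1,\qquad\sum_id_i(Q)^2\le\epsilon.
\end{equation}
Let $b$ be uniformly distributed on $\{-1,1\}^n$. The mean of $b_iL^b$ over $b$ is $\Delta_{t_i}(\omega^i)$. By Eqs.~\eqref{eq:grid} and~\eqref{eq:var}, the mean of $\langle b,P^b\rangle$ is therefore
\begin{equation}\label{eq:self}
\sum_i\EE^P\Bigl[\Delta_{t_i}\int_{I_i}e^{-t}\Delta_t\,\D t\Bigr]\ge\sigma-2\epsilon\ge\frac\sigma2.
\end{equation}

\emph{Step 3: a good sample.} Draw $b^1,\dots,b^N$ independently and uniformly. We claim that, for suitable $N$ and $\epsilon$, the following hold together with positive probability:
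\begin{equation}\label{eq:sample}
\Bigl|\frac1N\sum_jF(P^{b^j})-F(P)\Bigr|<\eta',\qquad
\frac1N\sum_j\langle b^j,P^{b^j}\rangle\ge\frac\sigma4,\qquad
\max_{j\ne l}|\langle b^j,P^{b^l}\rangle|\le\eta.
\end{equation}
Let $h$ be one of $h_1,\dots,h_k,\Delta^2$, and split it at a level $R$. The measures $\mu^{P^{b^j}}$ are independent, with mass two and mean $\mu^P$. The expected absolute error in the corresponding coordinate of $F$ is thus at most
\[
2R/\sqrt N+2\mu^P\bigl(|h|\one_{\{|h|>R\}}\bigr).
\]
By Eqs.~\eqref{eq:small} and~\eqref{eq:self} and Chebyshev's inequality, the second condition fails with probability at most $16/(N\sigma^2)$. Neither bound involves the grid. We can thus fix $N$ so that each of the first two conditions fails with probability below $1/3$ on every such grid. Given $b^l$, the variable $\langle b^j,P^{b^l}\rangle$, $j\ne l$, has mean zero and variance at most $\epsilon$. The third condition therefore fails with probability at most $N^2\epsilon/\eta^2$. We fix $\epsilon$ so that this is below $1/3$, and then fix a sample satisfying Eq.~\eqref{eq:sample}.

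\emph{Step 4: a mixture with few terms.} Apply Carath\'eodory's theorem to the points $(F(P^{b^j}),\langle b^j,P^{b^j}\rangle)\in\RR^{k+2}$. It gives probability weights $p_j$, at most $k+3$ of them nonzero, whose weighted average of these points equals the uniform average. Some index $j$ then has
\[
p_j\langle b^j,P^{b^j}\rangle\ge\frac{\sigma}{4(k+3)}=2\gamma.
\]
The component $Q=\sum_lp_lP^{b^l}$ satisfies $|F(Q)-F(P)|<\eta'$ and $\langle b^j,Q\rangle\ge2\gamma-\eta$. Take $Q'$ from Eq.~\eqref{eq:correct} and put $P'=(1-\eta)Q+\eta Q'$. Then $F(P')=F(P)$ and $\langle b^j,P'\rangle\ge2\gamma-3\eta=\gamma$. The function $\beta=\sum_ib^j_i\one_{I_i}(t)$ depends only on $z$ and is bounded by one. Hence
\[
\sigma(P')\le\mu^{P'}\bigl((\Delta-\gamma\beta)^2\bigr)\le\sigma-2\gamma\langle b^j,P'\rangle+\gamma^2\le\sigma-\gamma^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
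Let $P\in\Rr$ be the law of the given solution.

(\emph{i}) Let $\kappa(\D a\mid z)$ be the conditional law of $a$ under $\mu^P$. The functions $\Delta^j=a^j-\int\tilde a^j\,\kappa(\D\tilde a\mid z)$, $j\ge1$, are centered. Let $P_m$ be the law $P^0$ for a grid given by Lemma~\ref{lem:grid} with $\Delta^1,\dots,\Delta^m$ and $\epsilon=1/m$. Then $\mu^{P_m}=\mu^P$. For $j\le m$, the value of $Y_r^{\Delta^j}$ on the spliced path is within $2\epsilon$ in $L^1$ of
\[
\sum_i\Delta^j_{t_i}(\omega^i)\int_{I_i\cap[0,r]}e^{-t}\,\D t.
\]
The terms are orthogonal by Eq.~\eqref{eq:md}, so this sum has second moment at most $\epsilon$. Lemma~\ref{lem:compact}, with $\Hh=\{\Delta^j\}_j$, gives $P_\infty\in\Rr$ with $\mu^{P_\infty}=\mu^P$ and $\EE^{P_\infty}|Y_r^{\Delta^j}|=0$ for all $r$ and $j$. Under $P_\infty$, the measures $\pi_t$ and $\kappa(\cdot\mid z_t)$ on $[0,1]$ thus have the same moments for almost every $(t,\omega)$, and so they coincide. It remains to redefine $\kappa$ on the null set where it is not carried by $\Act$.

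(\emph{ii}) and (\emph{iii}) Let $\Hh$ consist of the functions that represent the given criteria and the criteria $\EE\,\one_{\{Z\le q\}}$, $q$ rational. Take $\Psi$ from Lemma~\ref{lem:compact}. Let $\Hh_0$ be the finite set made of $\Psi$ and the functions for the given criteria.

In case (\emph{iii}) we enlarge $\Hh_0$. The cost laws of the components of $P$ lie in a finite-dimensional face. Finitely many of the criteria $\EE\,\one_{\{Z\le q\}}$ separate the points of its affine hull, and we add these to $\Hh_0$.

Put $P_0=P$. Suppose $P_{m-1}$ and a finite set $\Hh_{m-1}$ have been chosen. Applying Lemma~\ref{lem:gain} finitely many times with this same set, we obtain a component $P_m$ of $P_{m-1}$ with
\[
\mu^{P_m}(h)=\mu^{P_{m-1}}(h)\quad(h\in\Hh_{m-1}),\qquad\sigma(P_m)<1/m.
\]
Bounded continuous functions are dense in $L^2$. So there is $\varphi_m\in C_b(E)$ such that $e_m=(a-\varphi_m(z))^2$ has $\mu^{P_m}(e_m)<1/m$. Put $\Hh_m=\Hh_{m-1}\cup\{e_m\}$.

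All $P_m$ give $\Psi$ the same integral, so Lemma~\ref{lem:compact} yields a limit $P_\infty$. It respects $B$ and has the required values of the criteria. In case (\emph{iii}), every $P_m$ is a component of $P$ that agrees with $P$ on $\Hh_0$, so it has the cost law of $P$. By the choice of $\Hh$, so does $P_\infty$.

Since $e_m\in C_b(S)$ and its integral is unchanged after step $m$, we have $\mu^{P_\infty}(e_m)<1/m$ for every $m$. Hence $\sigma(P_\infty)=0$, which means that $\mu^{P_\infty}$-almost everywhere $a=\varphi(z)$ for a Borel function $\varphi$. Thus $\pi_t=\delta_{\varphi(z_t)}$ for almost every $(t,\omega)$ under $P_\infty$. Redefining $\varphi$ on the null set where it leaves $\Act$, we obtain a pure Markov solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (\emph{i}) follows from Theorem~\ref{thm:match}(\emph{i}). For the rest, take an admissible ordinary solution with cost law $\lambda$. In each use of Theorem~\ref{thm:match}(\emph{ii}) we include $J_1,\dots,J_l$ among the criteria, so the resulting solution is admissible. For part (\emph{ii}), also include $\EE\,g_j(Z)$ with $g_j$ from Definition~\ref{def:rank}.

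For part (\emph{iii})(\emph{a}) we may assume that $\lambda$ has a finite $p$th moment. Match the mass at $\infty$, the $p$th moment, and the first $n$ members of a countable convergence determining family of bounded continuous functions. The resulting cost laws $\lambda_n$ converge to $\lambda$ in the $p$-Wasserstein metric \cite[Theorem 6.9]{Vi}, so $\limsup_n\rho(\lambda_n)\le\rho(\lambda)$.

For part (\emph{iii})(\emph{b}), cover the support of $\lambda$ by finitely many disjoint intervals of length $\epsilon$ and match their probabilities. The new cost is stochastically dominated by $Z+\epsilon$, so its risk is at most $\rho(\lambda)+\epsilon$.

The reverse inequality between the values holds because pure Markov solutions are ordinary.
\end{proof}

\section{Examples without pure optima}\label{sec:ex}

All our counterexamples use a process with a single jump, whose destination depends on the time and on the action in force.

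\begin{lem}\label{lem:model}
Let $\lambda\in\Pp([0,1])$ have an atom. Let $\xi_0,\xi_1,\dots$ be signed measures of total mass zero with $\sum_n|\xi_n|\le\lambda/2$. Suppose that
\begin{equation}\label{eq:strict}
\rho\Bigl(\lambda+\sum_nm_n\xi_n\Bigr)>\rho(\lambda)
\end{equation}
for every nonzero sequence $(m_n)$ in $[-1,1]$. Then there is a model of the kind described in Theorem~\ref{thm:sharp} in which $\mathrm P_{\mathrm{ord}}$ has an optimal solution, but no pure Markov one.
\end{lem}

\begin{proof}
Let $r_0$ be an atom, and choose $q>0$ with $e^{-q}\le\lambda(\{r_0\})/2$. The probability measure $\lambda_0=(\lambda-e^{-q}\delta_{r_0})/(1-e^{-q})$ is at least $\lambda/2$. Take $T=1$, $\Act=\{-1,1\}$ and $\XX=[0,1]\cup\{*\}$, where the initial state $*$ is isolated. Put $c=0$, $v(x)=x$ on $[0,1]$, and $v(*)=r_0$. Let $\Dd=C_b(\XX)$, let $Gf=0$ on $[0,1]$, and let
\[
Gf(*,a,t)=q\int\bigl(f-f(*)\bigr)\,\D\Bigl(\lambda_0+a\sum_nt^n\xi_n\Bigr).
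\]
This is a bounded jump generator with continuous coefficients. Assumption~\ref{as:main} holds with $\psi=1$, $V_n=0$ and $\Dd_0$ a countable dense subring.

Consider any solution. Taking $f=\one_{\{*\}}$ shows that $x_t=*$ with probability $e^{-qt}$. Let $\bar a_t$ be the mean action given this event. Taking general $f$ shows that the cost law is
\[
\lambda+\sum_nm_n\xi_n,\qquad m_n=\int_0^1t^n\,\bar a_t\,qe^{-qt}\,\D t\in[-1,1].
\]
Choose $a=\pm1$ by a fair coin at time zero and keep it. This ordinary solution has $\bar a=0$, so it is optimal. A pure Markov solution has $\bar a_t=\varphi(t,*,0)\in\{-1,1\}$. By the Weierstrass theorem its $m_n$ cannot all vanish, so it is not optimal.
\end{proof}

In this model, the feedback that \cite[Theorem 3.3]{IH} builds from the coin toss mixes the two actions equally until the jump.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(\emph{i}) Sufficiency follows from Proposition~\ref{prop:dist} and Theorem~\ref{thm:main}(\emph{ii}). For necessity, call $p\in(0,1)$ a convex point of $w$ if there is a slope $s$ with
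\begin{equation}\label{eq:support}
w(p+r)>w(p)+sr\quad\text{for all small }r\ne0.
\end{equation}
Taking $r<0$ shows that $s>0$.

Every open interval on which $w$ is not concave contains a convex point. Indeed, it contains points $p'<p''$ between which $w$ drops below its chord $L$. For small $\theta>0$, the function $w(p)-L(p)+\theta(p-p')(p''-p)$ takes a negative value on $[p',p'']$ and vanishes at both ends. It is lower semicontinuous, so it has an interior minimizer, and Eq.~\eqref{eq:support} holds there.

If $w$ is not piecewise concave, there is thus a strictly monotone sequence $p_0,p_1,\dots$ of convex points, with slopes $s_n$. Put $U_n=[2^{-n-1},2^{-n})$ if the sequence increases, and $U_n=[1-2^{-n},1-2^{-n-1})$ if it decreases. Let $\lambda\in\Pp([0,1])$ have survival function $p_n$ on $U_n$. Both endpoints of $U_n$ are atoms of $\lambda$. Let $\zeta_n$ be the Dirac measure at the right endpoint minus that at the left endpoint, divided by $s_n|U_n|$. Adding $r\zeta_n$ to $\lambda$ changes the survival function only on $U_n$, by $r/(s_n|U_n|)$. By Eq.~\eqref{eq:support}, for small $r\ne0$ this changes the contribution of $U_n$ to $\rho_w$ by strictly more than $r$.

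Put $\xi_n=\epsilon_n(\zeta_{2n}-\zeta_{2n+1})$. Choose $\epsilon_n>0$ so small that $|\xi_n|\le2^{-n-2}\lambda$ and the last statement applies to $U_{2n}$ and $U_{2n+1}$ for $0<|r|\le\epsilon_n$. If $m_n\ne0$, the joint contribution of these two intervals changes by more than $m_n\epsilon_n-m_n\epsilon_n=0$. Hence Eq.~\eqref{eq:strict} holds, and Lemma~\ref{lem:model} applies.

(\emph{ii}) Choose disjoint four-point arithmetic progressions in $(0,1]$. Let $\xi_n$ give the points of the $n$th progression the masses $\epsilon_n(1,-3,3,-1)$, where $\epsilon_n>0$ and $\sum_n|\xi_n|$ has mass $1/4$. Each $\xi_n$ annihilates polynomials of degree at most two. Put $\lambda=\frac12\delta_0+2\sum_n|\xi_n|$, and let $\bar m>0$ be its mean. For $p\in[1/2,1)$ we have $C_p(\lambda)\ge2\bar m$, so $\theta_p=\bar m/(C_p(\lambda)-\bar m)\in(0,1]$. Define
\[
\rho=\sup_{1/2\le p<1}\bigl[(1-\theta_p)C_0+\theta_pC_p\bigr].
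\]
This risk function is coherent, being a supremum of convex combinations of coherent ones, and $\rho(\lambda)=2\bar m$.

Suppose $\lambda'=\lambda+\sum_nm_n\xi_n$ has $\rho(\lambda')\le2\bar m$. Its mean $C_0(\lambda')$ is $\bar m$, so $C_p(\lambda')\le C_p(\lambda)$ for $p\ge1/2$. Both laws have mass $1/2$ at zero. For either of them, and for $r\ge0$,
\[
\EE(Z-r)_+=\sup_{1/2\le p<1}(1-p)(C_p-r).
\]
These two continuous functions of $r$ are therefore ordered. Their integrals over $r\ge0$ are equal, each being half the common second moment. So the functions coincide, $\lambda'=\lambda$, and all $m_n$ vanish. This proves Eq.~\eqref{eq:strict}.
\end{proof}

Theorem~\ref{thm:main}(\emph{iii})(\emph{b}) applies to these examples. Pure Markov solutions thus approach the optimal value in each of them, without reaching it.

\section{Conclusions}

Under Assumption~\ref{as:main} and for risk functions of finite rank, a deterministic function of time, state and running cost does as well as any ordinary control. For distortions, piecewise concavity is exactly the condition under which optima can always be taken in this form.

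Our feedback comes with one weak solution of its closed loop, and other solutions of that loop may perform differently. We have compared it with ordinary controls only, and do not claim that the relaxed problem has the same value. We also leave open the characterization of the risk functions that admit pure optima outside the class of distortions.

\appendix
\section{Proofs and auxiliary results}

\subsection{Proofs for Section 2}\label{app:2}

\begin{proof}[Proof of Proposition~\ref{prop:dist}]
We may assume $\rho_w(\lambda)<\infty$. Let $H(r)=\lambda((r,\infty])$. The sets $\{H=p_j\}$ and $\{p_{j-1}<H<p_j\}$ divide $[0,\infty)$ into finitely many intervals. For each endpoint $q\in[0,\infty]$, include $\one_{(q,\infty]}$ and $\one_{[q,\infty]}$ among the functions of Definition~\ref{def:rank}. Let $\lambda'$ match these, and let $\tilde H$ be its survival function. On the interior $(q,q')$ of one of the intervals, $\tilde H$ lies between the limits of $H$ at the two ends. If $H=p_j$ there, then $\tilde H=H$.

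Otherwise $H\in(p_{j-1},p_j)$ and $\tilde H\in[p_{j-1},p_j]$ on $(q,q')$. Let $w'\ge0$ be the right derivative. Concavity, together with lower semicontinuity at $p_{j-1}$ and $p_j$, gives
\begin{equation}\label{eq:tangent}
w(\tilde H)\le w(H)+w'(H)(\tilde H-H).
\end{equation}
Include also the finite function $g(z)=\one_{(q,q')}(z)\int_q^zw'(H(r))\,\D r$. Put $s=\lambda([q',\infty])=\lambda'([q',\infty])$. By Tonelli's theorem,
\[
\lambda(g)=\int_q^{q'}w'(H)(H-s)\,\D r,\qquad\lambda'(g)=\int_q^{q'}w'(H)(\tilde H-s)\,\D r.
\]
The first integral is finite, because $w'(H)(H-s)\le w'(H)(H-p_{j-1})\le w(H)$. If $\lambda'(g)=\lambda(g)$, the last term of Eq.~\eqref{eq:tangent} integrates to zero over $(q,q')$. Summing over the intervals gives $\rho_w(\lambda')\le\rho_w(\lambda)$.
\end{proof}

\subsection{Proofs for Section 3}\label{app:3}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
\emph{The weight.} Add to $\Hh$ the functions $e^t\ell$, $e^t\one_{\{t\le N\}}\psi$ and $e^t\one_{\{t\le N\}}Gf$, for integers $N$ and $f\in\Dd_0$. All are $\mu^P$-integrable; for the first, $\mu^P(e^t\ell)=\EE^Pu_\infty\le1$. Enumerate $\Hh=\{h_j\}$, and choose $c_j>0$ so that $H=1+\sum_jc_j|h_j|$ is integrable. By Lusin's theorem there are increasing compact sets $K_n\subset S_B$, on which $H$ and all $h_j$ are finite and continuous, with $\mu^P(H\one_{K_n^c})\le2^{-n}$. Put
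\[
\Psi=H\Bigl(1+\sum_{n\ge1}\one_{K_n^c}\Bigr).
\]
Then $\mu^P(\Psi)<\infty$, and $\Psi=\infty$ off $S_B$. Each sublevel set of $\Psi$ is a closed subset of some $K_n$, so $\Psi$ is lower semicontinuous.

For every $h\in\Hh$ and $\epsilon>0$ there is $h_\epsilon\in C_b(S)$ with
\begin{equation}\label{eq:approx}
|h-h_\epsilon|\le\epsilon\Psi.
\end{equation}
Indeed, $H$ is bounded on $K_n$ and $\Psi\ge nH$ off $K_n$, so $|h|\le C+\epsilon\Psi/2$ for some $C$. Truncate $h$ at $\pm C$. By Tietze's theorem, the restriction of the truncation to $K_n$ extends to a continuous function bounded by $C$. The total error is at most $\epsilon\Psi/2+2C\Psi/n$, and we take $n$ large.

\emph{Tightness.} Let $M=\sup_m\mu^{P_m}(\Psi)$ and $W=Y^\Psi_\infty$, so that $\EE^{P_m}W\le M$. By Eq.~\eqref{eq:approx}, for each $N$ and $\epsilon$ there is $C$ with
\begin{equation}\label{eq:ui}
\one_{\{t\le N\}}\psi+\ell\le e^{-t}(C+\epsilon\Psi).
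\end{equation}
Hence $u_t-u_s\le C(t-s)+\epsilon W$ for $s<t$, and the laws of $u$ are tight. The control takes values in a compact space.

Stop $V_n(x_t)$ when it first exceeds $R$, and use $GV_n\le\psi$. Letting $n\to\infty$ gives
\[
P_m\Bigl(\sup_{t<N}V(x_t)>R\Bigr)\le\nu(V>R_0)+\frac{R_0+C+\epsilon M}{R}\qquad(R,R_0>0).
\]
So $x$ satisfies the compact containment condition. For $f\in\Dd_0$, a stopping time $\tau\le N-1$ and $\delta\le1$,
\[
\EE^{P_m}\bigl(f(x_{\tau+\delta})-f(x_\tau)\bigr)^2=\EE^{P_m}\int_\tau^{\tau+\delta}\!\!\int\bigl(G(f^2)-2f(x_\tau)Gf\bigr)(x_t,a,t)\,\pi_t(\D a)\D t.
\]
By Eq.~\eqref{eq:ui}, this is at most $C\delta+\epsilon M$ times a constant that depends only on $f$. It thus tends to zero with $\delta$, uniformly in $m$ and $\tau$, and the laws of $f(x)$ are tight by Aldous's criterion \cite{Al}. Jakubowski's criterion \cite{Ja} says that $x$ is tight if compact containment holds and $f(x)$ is tight for all $f$ in a family of continuous functions that separates points and is closed under addition. Passing to a subsequence, we may therefore assume that $P_m$ converges weakly to some $P_\infty$.

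\emph{The limit.} For $h\in C_b(S)$ and $r\le\infty$, the variable $Y^h_r$ is bounded and continuous on $\Omega$. To see this, let $\omega_m\to\omega$. Then $h(z_t(\omega_m),a)\to h(z_t(\omega),a)$ uniformly in $a$, for almost every $t$. Moreover, $(t,a)\mapsto\one_{\{t\le r\}}h(z_t(\omega),a)$ is continuous outside countably many times, so weak convergence of the controls applies to it.

As $\Psi$ is an increasing limit of bounded continuous functions, $\EE^{P_\infty}W\le M$. For $h\in\Hh$, Eq.~\eqref{eq:approx} gives
\begin{equation}\label{eq:uniform}
\EE^{P_m}\bigl|Y^h_r-Y_r^{h_\epsilon}\bigr|\le\epsilon M\qquad(m\le\infty).
\end{equation}
This proves the convergence of $\EE^{P_m}|Y^h_r|$. In the same way, the identity $\EE^{P_m}|u_r-Y_r^{e^t\ell}|=0$ passes to the limit, so Eq.~\eqref{eq:u} holds under $P_\infty$. The initial law is preserved, and $\psi$ is integrable by Eq.~\eqref{eq:ui}.

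Let $\TT_0$ be the set of times at which $x$ is $P_\infty$-almost surely continuous; its complement is countable. Take $s<t$ in $\TT_0$. Let $\Phi$ be a bounded continuous function of finitely many $z_r$ with $r\in\TT_0\cap[0,s]$, and of finitely many $Y^h_s$ with $h\in C_b(S)$. By Eq.~\eqref{eq:uniform}, the identity $\EE^{P_m}[\Phi(m^f_t-m^f_s)]=0$ passes to the limit for $f\in\Dd_0$. Such $\Phi$ generate $\Ff_s$, and right-continuity extends the martingale property to all times. Thus $P_\infty\in\Rr$.

Finally, Eq.~\eqref{eq:ui} gives $\EE^{P_m}(u_\infty-u_r)\le Ce^{-r}+\epsilon M$ for $m\le\infty$, so the laws of $u_\infty$ converge. Hence $\mu^{P_m}\to\mu^{P_\infty}$ weakly, and $\mu^{P_\infty}(\Psi)\le M$. In particular, $\mu^{P_\infty}$ is carried by $S_B$. Integrability and convergence for $h\in\Hh$ now follow from Eq.~\eqref{eq:approx}.
\end{proof}

\end{document}
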